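# Evil Teachers for Efficient Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of a linear classifier with margin $\gamma$ from teachers who each label $n$ random instances. A teacher is evil with probability $\alpha<1/2$ and otherwise labels correctly. With unlimited computation, one label per teacher suffices for arbitrarily small error. We show that for efficient statistical query learners, whose queries may inspect all of a teacher's examples jointly, the error stops decreasing after a constant number of labels per teacher.

Specifically, fix $\kappa>1$ and let $j=\min\{n,\lfloor\kappa\rfloor\}$. A learner that makes polynomially many queries of tolerance $\gamma^{\kappa}$ has worst-case error at least $1-(1-\alpha)^{1/j}-o(1)\ge\alpha/j-o(1)$ as $\gamma\to0$. This holds even if the instance distribution is known and $n$ is as large as a small power of $1/\gamma$. For $\alpha\le1/100$ and non-integer $\kappa$, we give an algorithm with this tolerance and error at most $(1+15\sqrt\alpha)\alpha/j$.

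## 1. Introduction

When a dataset is labeled by a crowd, we usually know which labels came from the same person. This information seems valuable even if no instance is labeled twice. A single label says little about its author, but a worker who submits a thousand labels can hardly cheat without leaving a statistical trace. One therefore expects the damage done by malicious workers to fade as each worker's share of the data grows.

Dekel and Shamir (2009) turned this expectation into an algorithm. In their model, instances are assigned to teachers at random, and evil teachers control only their own labels. They modified the support vector machine (SVM) so that no teacher has much more than the average influence. Suppose that each teacher labels $n$ instances and that a fraction $\alpha$ of the teachers is evil. Under a technical condition, their bound on the excess SVM objective has order
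$$\alpha\,(1+R\|\mathbf w^\star\|)\,\big(V+\epsilon/\sqrt n\big).\tag{1}$$
Here $R$ bounds the norms of the instances, $\mathbf w^\star$ is the SVM solution on the good examples, $V$ is the fraction of good examples with small margin, and $\epsilon$ is a parameter of the algorithm. The term $V$ does not decrease with $n$. On data with margin $\gamma$, the factor $R\|\mathbf w^\star\|$ can be as large as $1/\gamma$. It is natural to ask whether a better efficient learner could avoid both.

Two lines of later work bear on this question. The first studies learning from untrusted batches (Qiao & Valiant, 2018; Chen et al., 2020). In that setting, Jain and Orlitsky (2020) obtain excess classification error $O(\alpha\sqrt{\log(1/\alpha)/n})$ for any class of finite VC dimension, but without an efficient algorithm for high-dimensional halfspaces.

The second studies Massart noise, which is the case $n=1$. Empirical risk minimization then achieves arbitrarily small error (Massart & Nédélec, 2006), while efficient algorithms achieve error about $\alpha$ with respect to the noisy labels (Diakonikolas et al., 2019; Chandrasekaran et al., 2024). The latter guarantee is optimal for statistical query learners (Diakonikolas & Kane, 2022; Nasser & Tiegel, 2022), and there is a related lower bound for halfspaces with small weights (Diakonikolas et al., 2022). Evil teachers can imitate independent Massart noise of rate $1-(1-\alpha)^{1/n}$, so these results point to a barrier of order $\alpha/n$. Thus both lines of work leave room for an efficient learner whose error tends to zero with $n$, uniformly in the margin.

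In this paper, we show that no such learner exists in the statistical query model, and we determine what is possible instead. For $n$ up to a small power of $1/\gamma$, a polynomial number of queries of tolerance $\gamma^\kappa$ cannot achieve error noticeably below $\alpha/\lfloor\kappa\rfloor$. For small $\alpha$ and non-integer $\kappa$, this is attained up to a factor $1+O(\sqrt\alpha)$ by an algorithm that reads only $\lfloor\kappa\rfloor$ labels of each teacher. In other words, each additional label that the learner wishes to exploit costs a factor of $1/\gamma$ in precision. To our knowledge, this is the first computational lower bound for linear classification in this model that stays bounded away from zero as $n$ grows. Its main ingredient is a labeling strategy that respects the evil teachers' budget on every batch, yet differs from independent noise only through correlations among more than $\lfloor\kappa\rfloor$ examples.

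## 2. Setting and Notation

Let $\mu$ be a distribution on the unit ball of $\mathbb R^d$. A *target with margin $\gamma$* is a function $h^\star(x)=\operatorname{sign}\langle\mathbf w^\star,x\rangle$ with $\|\mathbf w^\star\|\le1$ and $|\langle\mathbf w^\star,x\rangle|\ge\gamma$ on the support of $\mu$.

A teacher receives a batch $\mathbf x=(x_1,\dots,x_n)\sim\mu^n$ and returns labels $\mathbf y$. With probability $1-\alpha$, independently of $\mathbf x$, the teacher is *good* and labels according to $h^\star$. Otherwise the teacher is *evil* and draws $\mathbf y$ from an arbitrary distribution, which may depend on $\mathbf x$ and $h^\star$. Teachers are independent and identically distributed. A conditional distribution $P(\mathbf y|\mathbf x)$ arises in this way if and only if, for every $\mathbf x$, it gives probability at least $1-\alpha$ to the correct label vector. We call such a $P$ *admissible*. These evil teachers do not collude, which only strengthens a lower bound.

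We use the statistical query model of Kearns (1998), with a whole teacher as the unit of data. A *query* is any function $\phi(\mathbf x,\mathbf y)\in[-1,1]$, and a valid answer is any number within the *tolerance* $\tau$ of $\mathbb E\phi$. Averaging over roughly $\tau^{-2}$ teachers provides such an answer. A query can express, for example, a teacher's average loss, the number of that teacher's margin violations, or a gradient coordinate reweighted by either.

A *$(q,\tau)$-learner* knows $\alpha$, $\gamma$ and $n$, makes at most $q$ adaptive queries, and may draw any number of unlabeled instances from $\mu$. It outputs a function $\hat h$ with values in $[-1,1]$, interpreted as a randomized classifier. Its *error* is $\frac12\mathbb E_\mu|\hat h-h^\star|$.

We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. In Sec. 3 and Sec. 4 we rename the labels $0$ and $1$, so that the error becomes $\mathbb E_\mu|\hat h-h^\star|$.

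## 3. Hiding Evil Teachers

Our goal is to make the labels look like independent coins with bias $\eta$, unrelated to the instances. We start from a problem in which a small amount of independent noise has this effect.

**Proposition 1.** *Let $0<\eta<\rho<1/2$, with $\eta$ a dyadic rational, and let $T\ge3$. There is $c_1>0$ such that the following holds for all large $N$. There are a finite set $Z$, a random secret $s$, and functions $h_s:Z\to\{0,1\}$ and $g_s:Z\to[0,1]$ with the properties below, where $r_s=|g_s-h_s|$ and $\bar r(z,y)=\mathbb E_s[r_s(z)\mid h_s(z)=y]$.*

*(a) There are an injective map $\Phi$ from $Z$ to the unit ball of $\mathbb R^{d_0}$, with $d_0\le N^{1/T}$, and vectors $\|\mathbf w_s\|\le1$, such that $(2h_s(z)-1)\langle\mathbf w_s,\Phi(z)\rangle\ge N^{-1/T}$ for all $s,z$.*

*(b) For all $z,y$, we have $|\Pr_s(h_s(z)=1)-\eta|\le N^{-c_1}$ and $\bar r(z,y)\le N^{-c_1}$.*

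*(c) For all $s,z$, we have $\frac12\bar r(z,h_s(z))\le r_s(z)\le\rho$.*

*(d) For independent $s,s'$ and uniform $z$, we have $\mathbb E_{s,s'}\big|\mathbb E_z[(g_s(z)-\eta)(g_{s'}(z)-\eta)]\big|\le N^{-T}$.*

Flipping $h_s(z)$ with probability $r_s(z)$ produces a label with mean $g_s(z)$. The proof, given in Sec. 4, hides a truncated periodic set behind a polynomial threshold function, an idea taken from Diakonikolas and Kane (2022) and Nasser and Tiegel (2022). We need our own version because we require a fixed instance distribution and the pointwise bounds in (b) and (c).

We now place $N$ independent copies of this problem in orthogonal subspaces. Draw independent secrets $\mathbf s=(s^1,\dots,s^N)$. An instance is a uniformly random pair $x=(a,z)\in[N]\times Z$, embedded as $\mathbf e_a\otimes\Phi(z)$. We call $a$ its *block*. Put $h(x)=h_{s^a}(z)$, $g(x)=g_{s^a}(z)$ and $r(x)=r_{s^a}(z)$. The vector $N^{-1/2}\sum_a\mathbf e_a\otimes\mathbf w_{s^a}$ realizes $h$ with margin $N^{-1/2-1/T}$.

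Let $P_{\rm ind}$ flip each label $h(x_i)$ independently with probability $r(x_i)$. For large $n$ this need not be admissible, since a batch may contain many instances with a high flipping probability. The obvious repair is to label such batches correctly. However, the omitted flips would then bias the individual examples, and a query could look for this bias. We instead subtract a centered version of the offending terms.

For a batch with $x_i=(a_i,z_i)$, define
$$\pi_i=r(x_i)/\rho,\qquad\bar\pi_i=\bar r(z_i,h(x_i))/\rho .$$
For $S\subseteq[n]$, let $\nu_S$ be the distribution obtained from the correct labels by flipping each label in $S$ independently with probability $\rho$. Define
$$p_S=\prod_{i\in S}\pi_i\prod_{i\notin S}(1-\pi_i),\qquad \tilde p_S=\prod_{i\in S}(\pi_i-\bar\pi_i)\prod_{i\notin S}(1-\pi_i).$$
Then $P_{\rm ind}=\sum_Sp_S\nu_S$. Given an integer $j\ge1$, our attack is
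$$P_{\rm att}=P_{\rm ind}-\sum_{|S|>j}\tilde p_S\,(\nu_S-\nu_\emptyset).\tag{2}$$

**Lemma 1.** *If $1-(1-\rho)^j+nN^{-c_1}/\rho\le\alpha$, then $P_{\rm att}$ is an admissible conditional distribution.*

*Proof.* Property (c) gives $|\pi_i-\bar\pi_i|\le\pi_i\le1$, so $|\tilde p_S|\le p_S$. Write
$$P_{\rm att}=\nu_\emptyset+\sum_Sp'_S(\nu_S-\nu_\emptyset),$$
where $p'_S=p_S$ for $|S|\le j$ and $p'_S=p_S-\tilde p_S$ otherwise. The total mass is one. Since $p'_S\ge0$, every incorrect label vector has nonnegative mass.

We have $\sum_Sp_S=1$ and $\sum_S\tilde p_S=\prod_i(1-\bar\pi_i)$. The total mass of the incorrect vectors is therefore
$$\sum_Sp'_S\big(1-(1-\rho)^{|S|}\big)\le1-(1-\rho)^j+\sum_S(p_S-\tilde p_S)\le1-(1-\rho)^j+\sum_i\bar\pi_i .$$
By (b), this is at most $\alpha$. □

The point of Eq. (2) is that each factor $\pi_i-\bar\pi_i$ has mean zero over the secret, even conditionally on the correct label. Every correction term contains at least $j+1$ such factors, and each of them will reduce its visibility by about $N^{-1/2}\approx\gamma$.

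## 4. Theoretical Analysis

Our main result is the following lower bound. Its proof is deferred until after a short discussion.

**Theorem 1.** *Fix $\alpha\in(0,1/2)$, $\kappa>1$, $C>0$ and $\delta>0$. There is $c>0$ such that the following holds for all sufficiently small $\gamma$ and all $1\le n\le\gamma^{-c}$. Let $j=\min\{n,\lfloor\kappa\rfloor\}$. There is a distribution $\mu$ in dimension $d\le\gamma^{-2}$ such that every $(\gamma^{-C},\gamma^\kappa)$-learner, even one that is given $\mu$, has error at least*
$$1-(1-\alpha)^{1/j}-\delta\ \ge\ \alpha/j-\delta$$
*with probability at least $0.99$, for some target with margin $\gamma$, some evil strategy, and some valid answers to its queries.*

The bound does not improve with $C$, so additional queries cannot compensate for insufficient precision. Nor does it improve with $n$ once $n\ge\lfloor\kappa\rfloor$. The obstacle is computational: since $d\le\gamma^{-2}$, empirical risk minimization solves these instances with polynomially many teachers and one label from each.

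**Corollary 1.** *Fix $\alpha\in(0,1/2)$, $b>0$, and a function $\psi(t)=t^{o(1)}$. No learner with $q$ and $1/\tau$ polynomial in $n,d,1/\gamma$ guarantees error at most $\psi(1/\gamma)\,n^{-b}$ with probability $0.9$.*

*Proof.* For $n\le1/\gamma$ and $d\le\gamma^{-2}$, such a learner is a $(\gamma^{-C},\gamma^\kappa)$-learner for some constants $C$ and $\kappa>1$. Apply Thm. 1 with $\delta=\alpha/(2\kappa)$, assuming $c\le1$, and take $n=\lfloor\gamma^{-c}\rfloor$. The error is at least $\alpha/(2\kappa)$, whereas $\psi(1/\gamma)n^{-b}\to0$. □

Thus, in the analogue of Eq. (1) for classification error, no efficient statistical query learner can both remove $V$ and make the dependence on $R\|\mathbf w^\star\|$ subpolynomial. This holds even when good teachers make no mistakes.

Two restrictions should be kept in mind. The theorem concerns statistical query learners only. Also, $c$ depends on the fixed parameters, including $\kappa$, and we do not know whether it can be an absolute constant.

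We turn to the proofs of Thm. 1 and Proposition 1.

**Proof of Thm. 1.** There are finitely many possible values of $j$, so we may fix one. Choose a dyadic $\eta>0$ and a number $\rho$ with
$$1-(1-\alpha)^{1/j}-\delta/2<\eta<\rho<1-(1-\alpha)^{1/j}.$$
Choose $T\ge3$ large enough that, with $\sigma=1/2+1/T$,
$$\Delta:=\frac{\lfloor\kappa\rfloor+1}2-\kappa\sigma>0\qquad\text{and}\qquad\frac{T-1}2\ge2\kappa+C+2 .$$
Use the construction of Sec. 3 with $N=\lfloor\gamma^{-1/\sigma}\rfloor$. Its margin is at least $\gamma$, and its dimension is at most $N^{2\sigma}\le\gamma^{-2}$. For small $\gamma$ we have $N\ge1/\gamma$ and $\tau=\gamma^\kappa\ge(2N)^{-\kappa\sigma}$. Let
$$c=\min\Big\{\frac{c_1}2,\ \frac15,\ \frac{\Delta}{4(\kappa+1)}\Big\}.$$
Then $n\le N^c$, and Lemma 1 shows that $P_{\rm att}$ is admissible for small $\gamma$.

Let $P_0$ draw independent Bernoulli$(\eta)$ labels regardless of the instances. Write $\mathbb E_0,\mathbb E_{\rm ind},\mathbb E_{\rm att}$ for expectations over $\mathbf x\sim\mu^n$ and the respective labels. We claim that every fixed query $\phi$ satisfies
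$$\Pr_{\mathbf s}\big(|\mathbb E_{\rm att}\phi-\mathbb E_0\phi|>\tau\big)\le2\gamma^{C+1}.\tag{3}$$

*Step 1: the independent noise.* Let $f_{\mathbf s}=P_{\rm ind}/P_0-1$, and take inner products with respect to $\mathbb E_0$. Put $\xi_{\mathbf s}=\langle f_{\mathbf s},\phi\rangle=\mathbb E_{\rm ind}\phi-\mathbb E_0\phi$. Two applications of Cauchy–Schwarz give
$$(\mathbb E\xi_{\mathbf s}^2)^2\le\|\mathbb E[\xi_{\mathbf s}f_{\mathbf s}]\|^2=\mathbb E[\xi_{\mathbf s}\xi_{\mathbf s'}\langle f_{\mathbf s},f_{\mathbf s'}\rangle]\le\mathbb E\xi_{\mathbf s}^2\cdot\big(\mathbb E\langle f_{\mathbf s},f_{\mathbf s'}\rangle^2\big)^{1/2},$$
where $\mathbf s'$ is an independent copy of $\mathbf s$. Since
$$\frac{P_{\rm ind}}{P_0}=\prod_i\Big(1+\frac{(y_i-\eta)(g(x_i)-\eta)}{\eta(1-\eta)}\Big),$$
we have $\langle f_{\mathbf s},f_{\mathbf s'}\rangle=(1+\chi)^n-1$. Here $\chi$ is the average over blocks of the independent variables
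$$\chi_a=\frac{\mathbb E_z[(g_{s^a}-\eta)(g_{s'^a}-\eta)]}{\eta(1-\eta)}.$$
They satisfy $|\chi_a|\le2/\eta$ and, by (d), $\mathbb E|\chi_a|\le2N^{-T}/\eta$. Using $e^t\le1+2t$ on $[0,1]$, we obtain for large $N$
$$\mathbb E\langle f_{\mathbf s},f_{\mathbf s'}\rangle^2\le\mathbb Ee^{2n|\chi|}-1\le\Big(1+\frac{8nN^{-T}}{\eta N}\Big)^N-1\le N^{1-T}.$$
Hence $\Pr(|\xi_{\mathbf s}|>\tau/2)\le4N^{(1-T)/2}\tau^{-2}\le\gamma^{C+1}$.

*Step 2: the correction.* If $j=n$, the sum in Eq. (2) is empty. Otherwise $j=\lfloor\kappa\rfloor$. For each $S$ with $|S|>j$, the difference $\mathbb E_{\rm att}\phi-\mathbb E_{\rm ind}\phi$ contains, up to sign, two terms of the form
$$U=\mathbb E_{\mathbf x}\sum_{\mathbf y}\phi(\mathbf x,\mathbf y)\prod_{i=1}^n\omega_i(y_i|x_i),$$
one from $\tilde p_S\nu_S$ and one from $\tilde p_S\nu_\emptyset$. Each $\omega_i$ depends on $\mathbf s$ only through the secret of the block of $x_i$, and $\sum_y|\omega_i(y|x_i)|\le1$. For $i\in S$, the factor $\omega_i$ is $\pi_i-\bar\pi_i$ times a fixed function of $y_i$ and $h(x_i)$. By the definition of $\bar r$, its mean over the secret is zero for every $x_i,y_i$.

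Expand $U^{2m}$ using $2m$ independent batches, and take the expectation over $\mathbf s$ first. Among the $2mn$ instances, call the $2m|S|$ instances at positions in $S$ *marked*. If a marked instance is alone in its block, the contribution is zero. In any case, the contribution summed over labels has absolute value at most one.

If no marked instance is alone, then in any fixed ordering at least $m|S|$ instances fall in a previously occupied block. Consequently,
$$\mathbb E_{\mathbf s}U^{2m}\le\binom{2mn}{m|S|}\Big(\frac{2mn}N\Big)^{m|S|}\le\Big(\frac{2mn}{\sqrt N}\Big)^{2m|S|}.$$
There are at most $n^t$ sets of size $t$. For fixed $m$ and large $N$, Minkowski's inequality gives
$$\|\mathbb E_{\rm att}\phi-\mathbb E_{\rm ind}\phi\|_{L^{2m}(\mathbf s)}\le2\sum_{t>j}\Big(\frac{2mn^2}{\sqrt N}\Big)^t\le4\Big(\frac{2mn^2}{\sqrt N}\Big)^{j+1}=O(\tau N^{-\Delta/2}).$$
Take $m=\lceil(C+2)/\Delta\rceil$. By Markov's inequality, this difference exceeds $\tau/2$ in absolute value with probability $O(N^{-\Delta m})\le\gamma^{C+1}$. This proves Eq. (3).

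*Step 3: the learner.* Let the oracle answer $\mathbb E_0\phi$ whenever this is valid, and $\mathbb E_{\rm att}\phi$ otherwise. Fix the learner's random choices and its unlabeled sample, which are independent of $\mathbf s$. Running the learner with the answers $\mathbb E_0\phi$ determines at most $\gamma^{-C}$ queries and a hypothesis $\hat h$, none of which depends on $\mathbf s$. By Eq. (3), the actual run coincides with this one except with probability $2\gamma$.

The error of $\hat h$ is an average of $N$ independent $[0,1]$-valued variables, one per block. By (b), each has mean at least $\eta-N^{-c_1}$. By Chebyshev's inequality, the error is at least $\eta-\delta/2$ except with probability $O(1/N)$. Averaging over the learner's randomness and then selecting a value of $\mathbf s$ completes the proof. □

To prove Proposition 1, we first build a function of one variable. Put $\zeta=(\rho-\eta)/(2\rho)$, so that $\zeta<1/2$ and $(1+\zeta)\eta\le(\eta+\rho)/2$. Fix an integer $v$ large enough that $\theta=2\pi/v$ satisfies
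$$160\,\theta\le\zeta\eta(1-2\eta).$$
For integers $K\ge2$ and $\ell$, set
$$W=v\ell,\qquad k=KW,\qquad L=4^\ell,$$
where $\ell$ is large enough that $\eta L$ is an integer. Let $\mathbb T$ be the set of multiples of $1/L$ in $[-2k,2k)$. It is divided into *cells* $[a,a+1)$, for integers $a$.

All trigonometric polynomials below have period $4k$, and integrals are over one period. We use Bernstein's inequality: if $f$ has frequencies at most $\omega$ in absolute value, then $\|f'\|_p\le\omega\|f\|_p$ for $p=1$ and $p=\infty$ (Zygmund, 1959).

**Lemma 2.** *There are a set $B\subseteq\mathbb T$ and a function $G:\mathbb T\to[0,1]$ with the following properties, where $C_0=6/(1-2\eta)$.*

*(i) In cell $a$, the set $B$ consists of the points of $[a,a+\beta_a)$. Here $\beta_a\in[0,\eta]$ is a multiple of $1/L$, and $\beta_a=0$ for $|a|\ge W$.*

*(ii) Everywhere, $|G-\mathbf 1_B|\le(\eta+\rho)/2$. For $|t|\le W/6$, both $|G(t)-\mathbf 1_B(t)|$ and $\eta-\beta_{\lfloor t\rfloor}$ are at most $C_0e^{-\ell/18}$.*

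*(iii) On $\mathbb T$, the function $G-\eta$ is orthogonal to all trigonometric polynomials with frequencies at most $\theta$.*

*Proof.* We begin with a slowly varying envelope. The normalized Fejér kernel
$$F(t)=\Big(\frac{\sin(\pi t/W)}{4K\sin(\pi t/4k)}\Big)^2\in[0,1]$$
has frequencies less than $2\pi/W$. It is at least $8/9$ for $|t|\le W/6$, and at most $1/4$ for $W\le|t|\le2k$. Let
$$\Psi(p)=\Pr(\operatorname{Bin}(\ell,p)\ge\ell/2),\qquad u(t)=\Psi\big(1-\tfrac34F(t)\big).$$
Then $u$ has frequencies at most $\theta$, and $u\ge4^{-\ell}=1/L$. We have $u\ge1/2$ for $W\le|t|\le2k$. By Hoeffding's inequality, $u\le e^{-\ell/18}$ for $|t|\le W/6$.

Termwise differentiation gives $\Psi'(p)\le\ell\Psi(p)/p$, and $\Psi$ is increasing. Bernstein's inequality for $F$ therefore yields $|u'|\le3\theta u$. In particular, $u$ varies by at most a factor of two on a cell.

Define
$$d_a=\min\{\eta,\lceil Lu(a)\rceil/L\},\qquad\beta_a=\eta-d_a,\qquad\lambda_a=\frac{d_a}{1-2\beta_a}.$$
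This defines $B$ and gives (i). We have $\eta u(a)\le d_a\le2u(a)$ and $d_a\le\lambda_a\le\eta$. Writing $\lambda(t)=\lambda_{\lfloor t\rfloor}$, we obtain
$$\frac\eta2\,u(t)\le\lambda(t)\le\frac{4u(t)}{1-2\eta}.\tag{4}$$

Let $G_0=1-\lambda$ on $B$ and $G_0=\lambda$ elsewhere. Its average on each cell is $\beta_a+\lambda_a(1-2\beta_a)=\eta$. Let $B_0=\mathbb T\cap\bigcup_a[a,a+\eta)$. On cell $a$, the function $G_0-\mathbf 1_{B_0}$ has average zero, and its absolute value has average at most $\lambda_a+d_a\le2\lambda_a$.

Let $f$ be a real trigonometric polynomial with frequencies at most $\theta$. It is orthogonal to $\mathbf 1_{B_0}-\eta$, which has period one and mean zero. Subtracting $f(a)$ on each cell gives
$$\Big|\frac1L\sum_{\mathbb T}f\,(G_0-\eta)\Big|\le\sum_a2\lambda_a\int_a^{a+1}|f'|\le\frac8{1-2\eta}\int u|f'| .$$
The product $uf$ has frequencies at most $2\theta$, so
$$\int u|f'|\le\int|(uf)'|+\int|u'f|\le5\theta\int|uf| .$$
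The integral $\int|uf|$ differs from its Riemann sum on $\mathbb T$ by at most $\frac1L\int|(uf)'|\le\frac12\int|uf|$. Together with Eq. (4), this gives $\int|uf|\le\frac4{\eta L}\sum_{\mathbb T}\lambda|f|$. By the choice of $\theta$,
$$\Big|\sum_{\mathbb T}f\,(G_0-\eta)\Big|\le\zeta\sum_{\mathbb T}\lambda|f| .$$

By the Hahn–Banach theorem, there is a function $e$ on $\mathbb T$ with $|e|\le\zeta\lambda$ and $\sum fe=\sum f(G_0-\eta)$ for all such $f$. Set $G=G_0-e$. Then (iii) holds, $G$ takes values in $[0,1]$, and $|G-\mathbf 1_B|\le(1+\zeta)\lambda$. Property (ii) follows from $d_a\le\lambda_a\le\eta$ and Eq. (4). □

**Proof of Proposition 1.** Let $Z=\{0,1/L,\dots,1-1/L\}^k$. The secret has independent coordinates: $s_0$ is uniform on $\{0,1/L,\dots,1-1/L\}$, and $s_1,\dots,s_k$ are uniform on $\{-1,0,1\}$. Define
$$t_s(z)=s_0+\sum_{i=1}^ks_iz_i\in\mathbb T,\qquad h_s=\mathbf 1_B\circ t_s,\qquad\tilde g_s=G\circ t_s .$$

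*Margin.* The polynomial
$$Q(t)=-\prod_{a=-W}^{W}\Big(t-a+\frac1{2L}\Big)\Big(t-a-\beta_a+\frac1{2L}\Big)$$
has degree $D=4W+2$. It is positive on $B$ and negative on $\mathbb T\setminus B$.

Suppose that $t\in\mathbb T$ lies in cell $a_0$. Every linear factor has absolute value at least $1/(2L)$. If $|a-a_0|\ge2$, both factors indexed by $a$ have absolute value at least $|a-a_0|-1$. There are at least $2W-2$ such indices, and $|a-a_0|-1$ takes each value at most twice. Thus
$$|Q(t)|\ge(2L)^{-6}((W-1)!)^4 .$$

As a polynomial in $z$, the function $Q(t_s(z))$ has coefficients with $\ell_1$ norm at most $(2k)^D$. Let $\mathbf w_s$ be its coefficient vector divided by $(2k)^D$. Let $\Phi(z)$ list all monomials of degree at most $D$, divided by $\sqrt{d_0}$, where
$$d_0=\binom{k+D}D\le(e(K+1))^D .$$
Since $(W-1)!\ge(W/e)^W/W$, the margin is at least
$$e^{-4W}\,W^{-6}\,(2L)^{-6}\,(2K)^{-D}\,d_0^{-1/2}.$$
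So $d_0$ and the inverse margin are both at most $\exp(C_1\ell\log K)$, where $C_1$ depends only on $v$.

*Noise.* Fix $z$. For large $\ell$, Hoeffding's inequality gives $|\sum_{i\ge1}s_iz_i|\le W/6-1$ except with probability $2e^{-W/(98K)}$. Condition on $s_1,\dots,s_k$ satisfying this bound. Then $t_s(z)$ is uniform on $L$ consecutive points of $\mathbb T\cap[-W/6,W/6]$. These points meet at most two cells, and exactly $\eta L$ of them lie in $B_0$. By Lemma 2(ii), both $|\Pr_s(h_s(z)=1)-\eta|$ and $\mathbb E_s|\tilde g_s(z)-h_s(z)|$ are at most
$$\varepsilon_0:=2C_0e^{-\ell/18}+2e^{-W/(98K)}.$$

*Correlation.* Expand $G-\eta$ in the $4kL$ characters $e^{\mathrm i\omega t}$ of $\mathbb T$, with $|\omega|\le\pi L$. The coefficients have modulus at most one, and by Lemma 2(iii) they vanish for $|\omega|\le\theta$. For the remaining frequencies,
$$|\mathbb Ee^{\mathrm i\omega z_1}|\le\cos(\theta/4).$$
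Indeed, if $|\omega|\le2\pi$, the leading binary digit of $z_1$ contributes a factor $|\cos(\omega/4)|$. If $|\omega|>2\pi$, the modulus is at most $1/(L|\sin(\omega/2L)|)\le\pi/|\omega|\le1/2$.

Given $s,s'$, let $J=\{i\ge1:s_i\ne0,\ s_i'=0\}$. Conditioning on the coordinates of $z$ outside $J$ fixes $\tilde g_{s'}$, and so
$$\big|\mathbb E_z[(\tilde g_s-\eta)(\tilde g_{s'}-\eta)]\big|\le4kL\cos(\theta/4)^{|J|}.$$
Each index belongs to $J$ independently with probability $2/9$. The expectation of the right side is therefore at most $4kLe^{-c_2k}$, where $c_2=\frac29(1-\cos(\theta/4))$. If $c_2K\ge2$ and $\ell$ is large, this is at most $e^{-c_2K\ell}$.

*Parameters.* Fix $K$ with $c_2K\ge\max\{2,\ 2T^2C_1\log K\}$, and take
$$\ell=\Big\lfloor\frac{\log N}{TC_1\log K}\Big\rfloor .$$
For large $N$, this gives (a), gives (d) for $\tilde g_s$, and gives $\varepsilon_0\le N^{-2c_1}$ for some $c_1>0$.

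Finally, let $b=2\varepsilon_0/\eta^2$ and $g_s=(1-b)\tilde g_s+b\eta$. This preserves (d), and
$$r_s=(1-b)|\tilde g_s-h_s|+b|\eta-h_s| .$$
Each value $y$ of $h_s(z)$ has probability at least $\eta/2$. Hence
$$\mathbb E_s\big[\,|\tilde g_s(z)-h_s(z)|\ \big|\ h_s(z)=y\big]\le2\varepsilon_0/\eta\le b|\eta-y|,$$
and so $\bar r(z,y)\le2b|\eta-y|$. On the other hand, $b|\eta-h_s|\le r_s\le(\eta+\rho)/2+b$. For large $N$, these inequalities give (b) and (c). □

## 5. A Matching Algorithm

The attack in Eq. (2) leaves a trace in the correlations among $j+1$ examples. We now show that correlations of this kind can always be exploited, at the precision that the lower bound suggests. We return to labels in $\{-1,+1\}$.

**Theorem 2.** *Let $0<\alpha\le1/100$ and $1\le j\le n$. There is a learner that uses only the first $j$ examples of each teacher and, with probability at least $0.9$, has error at most*
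$$(1+15\sqrt\alpha)\,\alpha/j$$
*for every $\mu$, every target with margin $\gamma$, every evil strategy, and all valid answers. It makes $O(d^j\gamma^{-2j}\alpha^{-4})$ queries of tolerance $\Omega(\alpha^2\gamma^j)$ and draws $O(j^3/\alpha^4)$ unlabeled instances. Its running time is polynomial in $d^j$, $\gamma^{-j}$, $j$ and $1/\alpha$.*

Combining the two theorems gives the following characterization.

**Corollary 2.** *Fix $0<\alpha\le1/100$, a non-integer $\kappa>1$, $C\ge4\kappa$ and $\delta>0$. There is $c>0$ such that, for all small $\gamma$ and all $n\le\gamma^{-c}$, the best error that $(\gamma^{-C},\gamma^\kappa)$-learners can guarantee with probability $0.9$ in dimensions $d\le\gamma^{-2}$ lies between*
$$\frac{\alpha}{\min\{n,\lfloor\kappa\rfloor\}}-\delta\qquad\text{and}\qquad(1+15\sqrt\alpha)\,\frac{\alpha}{\min\{n,\lfloor\kappa\rfloor\}} .$$

We do not prove a matching upper bound for larger $\alpha$.

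The algorithm rests on the fact that the product of $j$ labels of one teacher is wrong with probability at most $\alpha$, however large $j$ is. We learn this product with the update of Chandrasekaran et al. (2024). We then recover a single factor, as in proofs of the XOR lemma (Goldreich et al., 1995), and this divides the error by about $j$. Higher moments of a batch have also been used for distribution learning and regression (Chen et al., 2020; Diakonikolas et al., 2025).

We use one published tool. Feldman et al. (2017) show that the mean of a random vector in the Euclidean unit ball of $\mathbb R^D$ can be efficiently estimated to Euclidean error $\varepsilon$ with $2D$ queries of tolerance $\Omega(\varepsilon)$. The sharp constant in Thm. 2 comes from the next lemma.

**Lemma 3.** *Let $x_1,\dots,x_j$ be independent, and let $A$ be an event of probability at most $\beta$, where $\beta>0$. Put $f_i(x)=\Pr(A\mid x_i=x)$ and $\sigma=\sqrt{2\beta}$. Then $\sum_i\mathbb E[f_i(x_i)-\sigma]_+\le\beta$.*

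*Proof.* Given functions $\chi_i$ with values in $[0,1]$, mark each index $i$ independently with probability $\chi_i(x_i)$. Let $M$ be the number of marks and let $\lambda=\mathbb EM$. Since $\mathbf 1_AM\le\mathbf 1_A+\binom M2$,
$$\sum_i\mathbb E[f_i\chi_i]\le\beta+\lambda^2/2 .$$
Take $\chi_i=\mathbf 1\{f_i>\sigma\}$. If $\lambda\ge\sigma$, scale all the $\chi_i$ down so that $\lambda=\sigma$. The left side then exceeds $\sigma^2$ while the right side equals $\sigma^2$, a contradiction. So $\lambda<\sigma$, and the sum in the lemma is at most $\beta+\lambda^2/2-\sigma\lambda\le\beta$. □

**Proof of Thm. 2.** Define
$$X=x_1\otimes\dots\otimes x_j,\qquad Y=\prod_{i\le j}y_i,\qquad V^\star=(\mathbf w^\star)^{\otimes j},\qquad\Gamma=\gamma^j .$$
Then $H^\star=\prod_{i\le j}h^\star(x_i)=\operatorname{sign}\langle V^\star,X\rangle$ has margin $\Gamma$. Moreover, $\mathbb E[Y|x_1,\dots,x_j]=bH^\star$ for a function $b$ with values in $[b_0,1]$, where $b_0=1-2\alpha$.

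*Learning the product.* For $\|V\|\le1$, let $H_V=\operatorname{sign}\langle V,X\rangle$ and
$$\mathcal G(V)=\mathbb E\Big[\frac{(b_0H_V-Y)\,X}{|\langle V,X\rangle|+\Gamma}\Big].$$
The inequality of Chandrasekaran et al. (2024) is
$$\langle\mathcal G(V),V-V^\star\rangle\ge b_0-\mathbb E[YH_V].\tag{5}$$
To verify it, condition on $x_1,\dots,x_j$, and put $a=|\langle V,X\rangle|$ and $a^\star=|\langle V^\star,X\rangle|\ge\Gamma$. If $H_V=H^\star$, the integrand on the left is $(b_0-b)\frac{a-a^\star}{a+\Gamma}\ge b_0-b$. Otherwise it is $(b_0+b)\frac{a+a^\star}{a+\Gamma}\ge b_0+b$.

Run projected gradient descent on the unit ball, starting at zero, for $R=\lceil36\alpha^{-4}\Gamma^{-2}\rceil$ rounds with step size $\Gamma/(3\sqrt R)$. In each round, use an estimate of $\mathcal G(V)$ with Euclidean error at most $\alpha^2/4$. The vector being averaged has norm at most $2/\Gamma$, so this takes $2d^j$ queries of tolerance $\Omega(\alpha^2\Gamma)$.

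The estimates have norm at most $3/\Gamma$. The standard regret bound shows that the left side of Eq. (5), averaged over the rounds, is at most $3/(\Gamma\sqrt R)+\alpha^2/2\le\alpha^2$. Querying $\mathbb E[YH_V]$ for each iterate with tolerance $\alpha^2/2$, we find a classifier $H$ with $\mathbb E[YH]\ge b_0-2\alpha^2$. Since $\mathbb E[YH]\le1-(2-2\alpha)\Pr(H\ne H^\star)$, it follows that
$$\Pr(H\ne H^\star)\le\beta:=\frac{\alpha+\alpha^2}{1-\alpha}.$$

*Recovering one factor.* A *context* $\mathbf c$ consists of a uniformly random position in $[j]$ and independent instances from $\mu$ for the other positions. Let $H_{\mathbf c}(x)$ be the value of $H$ when $x$ fills the chosen position. Let $f(x)$ be the probability, over $\mathbf c$, that $H\ne H^\star$ on the resulting tuple. Put $\sigma=\sqrt{2\beta}\le1.43\sqrt\alpha$, so that $1-4\sigma\ge0.428$. By Lemma 3 and convexity,
$$\mathbb E[f(x)-\sigma]_+\le\beta/j .$$

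Draw $x_0\sim\mu$. By Markov's inequality, $f(x_0)\le\sigma$ except with probability $\beta/\sigma\le0.072$. Assume that this holds, and let $m(x)=\mathbb E_{\mathbf c}[H_{\mathbf c}(x)H_{\mathbf c}(x_0)]$. If $H$ is correct on both tuples, the product inside the expectation equals $h^\star(x)h^\star(x_0)$. Therefore
$$h^\star(x)h^\star(x_0)\,m(x)\ge1-2\sigma-2f(x).$$
Clip $h^\star(x_0)m(x)/(1-4\sigma)$ to $[-1,1]$. The resulting classifier errs at $x$ with probability at most $[f(x)-\sigma]_+/(1-4\sigma)$, so its error is at most $\beta/(j(1-4\sigma))$.

Now replace $m$ by its empirical average over $M=\lceil3600j^2/\alpha^4\rceil$ contexts. This changes the prediction probabilities by at most $1.2/\sqrt M$ in expectation. With probability at least $0.98$, the error therefore grows by at most $\alpha^2/j$. The total error is at most
$$\frac1j\Big(\frac{\beta}{1-4\sigma}+\alpha^2\Big)\le(1+15\sqrt\alpha)\,\frac\alpha j\le0.025 .$$

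It remains to determine the sign $h^\star(x_0)$. With the correct sign, the classifier $\hat h$ satisfies $\mathbb E[y_1\hat h(x_1)]\ge0.95-2\alpha$, and the wrong sign negates this quantity. One more query distinguishes the two cases. □
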